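# The possible profiles of functional inequalities along Wasserstein geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which functions of time arise as the optimal constant of a functional inequality along a quadratic Wasserstein geodesic? We answer this question in $\mathbb R^n$, $n\ge2$, for the $L^p$ Poincaré inequalities ($1\le p<\infty$), the logarithmic Sobolev inequality and Talagrand's inequality $T_2$. Normalize the constant $S(t)$ to scale like a length, and exclude Dirac endpoints. For $T_2$, the possible profiles are exactly the functions $S:[0,1]\to(0,\infty]$ such that $S(t)/t$ is non-increasing and $S(t)/(1-t)$ is non-decreasing. For the other inequalities there is exactly one more condition:
$$\Big(\frac{1-t}{S(t)}\Big)^r\ \text{ is a concave function of }\ \Big(\frac{1-t}{t}\Big)^r,\qquad 0<t<1,$$
where $r=\max(p,2)$ in the Poincaré case and $r=2$ in the logarithmic Sobolev case. Every admissible profile is realized by smooth positive densities. On the line, we determine the Poincaré and $T_2$ profiles, and we show that the logarithmic Sobolev constant is not displacement convex.

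## 1 Introduction

This paper determines the ways in which the optimal Poincaré, logarithmic Sobolev and Talagrand constants can vary along a Wasserstein geodesic in dimension at least two. The answer has two parts. We first prove a concavity law for the Poincaré and logarithmic Sobolev constants, which needs no regularity or curvature assumption. We then show, by a construction, that this law and an elementary Lipschitz constraint are the only restrictions. The constants $\mathsf C_p$, $\mathsf C_{LS}$ and $\mathsf T_2$ are defined in the Notation section.

Our starting point is the work of Gozlan, Malamut and Waldspurger [9]. Extending a result of Aishwarya and Rotem [1], they prove that $\mathsf C_p(\mu_t)^{1/p}$ and $\mathsf T_2(\mu_t)^{1/2}$ are convex in $t$ along every geodesic $(\mu_t)$ of measures on the line. In the plane, they exhibit two singular measures whose constants are finite, although those of all interior interpolants are infinite. Han and Zhu [10] had already shown that the Poincaré constant need not be convex. For strongly log-concave endpoints, [10] and [9] give sharp bounds on $\mathsf C_2(\mu_t)$ and $\mathsf T_2(\mu_t)$ in terms of the endpoint curvatures. These results leave open whether anything replaces convexity for the optimal constants themselves.

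Let $\mathsf S$ be one of the following quantities, with its exponent $r$:

| $\mathsf S$ | $\mathsf C_p^{1/p}$, $1\le p<\infty$ | $\mathsf C_{LS}^{1/2}$ | $\mathsf T_2^{1/2}$ |
|---|---|---|---|
| $r$ | $\max(p,2)$ | $2$ | $\infty$ |

We call $S(t)=\mathsf S(\mu_t)$ the *profile* of the geodesic. A geodesic with a Dirac endpoint is a family of dilations, and we leave this case aside. Let $\mathcal S_\infty$ be the set of functions $S:[0,1]\to(0,\infty]$ such that
$$\frac{S(t)}t\ \text{ is non-increasing on }(0,1],\qquad \frac{S(t)}{1-t}\ \text{ is non-decreasing on }[0,1).\tag{1}$$
Such a function is either finite on $[0,1]$ or infinite on all of $(0,1)$. For $r<\infty$, let $\mathcal S_r$ be the set of $S\in\mathcal S_\infty$ such that, with $1/\infty=0$,
$$\Big(\frac{1-t}{S(t)}\Big)^r\ \text{ is a concave function of }\ \Big(\frac{1-t}{t}\Big)^r,\qquad 0<t<1.\tag{2}$$
Our main result combines Theorems 2.1, 3.1 and 4.1:

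> *For every $n\ge2$, the profiles of $\mathsf S$ along geodesics of $\mathcal P_2(\mathbb R^n)$ with non-Dirac endpoints are exactly the elements of $\mathcal S_r$.*

At interior points where $S$ is finite and twice differentiable, (2) gives
$$t(1-t)\,SS''\ \ge\ -(r+1)\,(S-tS')\,\big(S+(1-t)S'\big).\tag{3}$$
This is the sharp substitute for the one-dimensional inequality $S''\ge0$.

Thus, for $n\ge2$, the Cheeger ($p=1$), Poincaré and logarithmic Sobolev inequalities have the same set of profiles, and the finite ones are locally semiconvex on $(0,1)$. The inequality $T_2$ is intermediate in strength between the last two [8], yet it has more profiles. For example, $1+\min(t,1-t)$ is a profile of $\mathsf T_2^{1/2}$ and of no other quantity in the table.

The geodesic that we construct depends on both $S$ and $\mathsf S$. It has smooth positive densities, and its Brenier map acts on each coordinate separately. Taking $S$ finite at the endpoints and infinite inside shows that the loss of an inequality found in [9] does not require singular measures or a disconnected support.

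On the line, Theorem 5.1 gives the converse of the convexity theorems of [9] for $\mathsf C_p$ and $\mathsf T_2$. Proposition 5.2 shows that these theorems do not extend to $\mathsf C_{LS}$. We do not determine the logarithmic Sobolev profiles on the line.

Some ingredients are classical. Condition (1) comes from the Lipschitz regularity of the transport maps issued from an interior time, which goes back to McCann [13]. We handle singular measures through relaxed gradients, as in Bouchitté, Buttazzo and Seppecher [3]. Prescribing spectral data by means of weakly coupled pieces is an idea of Colin de Verdière [5] and of Hempel, Seco and Simon [11]. Here a single measure has to produce the exact constant for all $t$ at once.

Section 2 proves (1) and (2). Section 3 realizes the Poincaré and logarithmic Sobolev profiles, and Section 4 the Talagrand profiles. Section 5 deals with the line.

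### Notation

A geodesic is a family $\mu_t=((1-t)x+ty)_\#\pi$, where $\pi$ is a quadratic optimal coupling of two probability measures $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^n)$ with finite second moment. A *test function* is a bounded $C^1$ function with bounded gradient. We write $\mathrm H$ for relative entropy and $\operatorname{Ent}_\mu(u)=\int u\log u\,d\mu-\int u\,d\mu\,\log\int u\,d\mu$. The numbers $\mathsf C_p(\mu),\mathsf C_{LS}(\mu),\mathsf T_2(\mu)\in[0,\infty]$ are the best constants in
$$\inf_c\int|f-c|^pd\mu\le \mathsf C_p\int|\nabla f|^pd\mu,\qquad \operatorname{Ent}_\mu(f^2)\le\mathsf C_{LS}\int|\nabla f|^2d\mu,\qquad W_2^2(\mu,\nu)\le\mathsf T_2\,\mathrm H(\nu\mid\mu),$$
for test functions $f$ and probability measures $\nu$. They are positive unless $\mu$ is a Dirac mass.

We use the following standard facts; see [8, 12].

* **Contraction.** If $F$ is Lipschitz, then $\mathsf S(F_\#\mu)\le\operatorname{Lip}(F)\,\mathsf S(\mu)$ (see [7] for $\mathsf T_2$).
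* **Tensorization.** For $\mathsf C_{LS}$ and $\mathsf T_2$, the constant of a product is the largest constant of its factors.
* **Curvature.** If $\mu=e^{-V}dx$ with $V-\kappa|\cdot|^2/2$ convex and $\kappa>0$, then $\mathsf C_2\le1/\kappa$, $\mathsf C_{LS}\le2/\kappa$, $\mathsf T_2\le2/\kappa$ and $\mathsf C_p\le c_p\kappa^{-p/2}$. This follows from the Gaussian case and Caffarelli's theorem [4].
* **Duality** [2]. One has $\mathsf T_2(\mu)\le C$ if and only if, for all bounded Borel (equivalently, bounded continuous) $f$ and $g$,
$$g(z)-f(z')\le\frac{|z-z'|^2}{C}\ \text{ for all }z,z'\quad\Longrightarrow\quad\log\int e^gd\mu\le\int f\,d\mu.\tag{4}$$

## 2 Constraints along an arbitrary geodesic

**Theorem 2.1** (Concavity law). *Let $n\ge1$, and let $(\mu_t)$ be a geodesic of $\mathcal P_2(\mathbb R^n)$ whose endpoints are not Dirac masses. For each pair $(\mathsf S,r)$ of the table, the function $t\mapsto\mathsf S(\mu_t)$ belongs to $\mathcal S_r$.*

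The supporting lines of a non-negative concave function on $(0,\infty)$ have non-negative coefficients. Hence (2) holds if and only if, for each $s\in(0,1)$, there are $\alpha,\beta\ge0$ such that
$$\frac1{S(t)^r}\le\frac{\alpha}{(1-t)^r}+\frac{\beta}{t^r}\quad\text{for }0<t<1,\qquad\text{with equality at }t=s.\tag{5}$$

Fix $s\in(0,1)$. The coupling $\pi$ is supported in the subdifferential of a lower semicontinuous convex function $\Phi$. The map $P=((1-s)\mathrm{Id}+s\,\partial\Phi)^{-1}$ is defined on all of $\mathbb R^n$. It is the gradient of a convex function and is $(1-s)^{-1}$-Lipschitz. Put
$$v=\frac{\mathrm{Id}-P}{s},\qquad X_t=\mathrm{Id}+(t-s)v.$$
On the support of $\pi$ we have $v((1-s)x+sy)=y-x$, so that $\mu_t=(X_t)_\#\mu_s$.

Let $v_j\to v$ be mollifications of $v$. The matrices $Dv_j$ are symmetric, with spectrum in $[-1/(1-s),1/s]$. Thus $X_t$ is the gradient of a function whose Hessian lies between $t/s$ and $(1-t)/(1-s)$. After extraction, $Dv_j$ converges weakly-$*$ in $L^\infty(\mu_s)$ to a symmetric matrix field $B$ with the same spectral bounds. Set $J_t=I+(t-s)B$.

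The map $v$ may fail to be differentiable on a set of full $\mu_s$-measure. The next lemma shows that $J_t$ can nevertheless serve as the Jacobian of $X_t$. Let $\Gamma_t$ be the closure in $L^p(\mu_s;\mathbb R\times\mathbb R^n)$ of the space of pairs $(g\circ X_t,(\nabla g)\circ X_t)$, where $g$ is a test function.

**Lemma 2.2** (Chain rule). *For $1\le p<\infty$, $0<t<1$ and every test function $f$, the pair $(f,J_t^{-1}\nabla f)$ belongs to $\Gamma_t$.*

*Proof.* If $g$ is a test function, so is $g\circ(\mathrm{Id}+(t-s)v_j)$. These functions converge boundedly to $g\circ X_t$, and their gradients converge weakly in $L^p(\mu_s)$ to $J_t\,(\nabla g)\circ X_t$. Since $\Gamma_s$ is weakly closed,
$$(u,w)\in\Gamma_t\ \Longrightarrow\ (u,J_tw)\in\Gamma_s.$$
The inverse $X_t^{-1}$ is also the gradient of a function with Hessian between two positive constants. Mollifying it gives, in the same way, a bounded matrix field $R$ with bounded inverse such that
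$$(u,w)\in\Gamma_s\ \Longrightarrow\ (u,Rw)\in\Gamma_t.$$
So $(u,w)\mapsto(u,Mw)$ maps $\Gamma_s$ into itself, where $M=J_tR$.

Consider the closed space $\mathcal N=\{w:(0,w)\in\Gamma_s\}$. By the product rule it is stable under multiplication by test functions, and hence by elements of $L^\infty(\mu_s)$. It is also stable under $M$. By the Cayley–Hamilton theorem, $M^{-1}$ is a polynomial in $M$ with coefficients in $L^\infty(\mu_s)$, so $M^{-1}\mathcal N\subset\mathcal N$.

Now $(M-I)\nabla f\in\mathcal N$, and therefore $\nabla f-M^{-1}\nabla f\in\mathcal N$. This gives $(f,M^{-1}\nabla f)\in\Gamma_s$. The second implication concludes the proof, because $RM^{-1}=J_t^{-1}$. ∎

*Proof of Theorem 2.1.* By contraction,
$$S(t)\le\max\Big(\frac ts,\frac{1-t}{1-s}\Big)S(s),\qquad 0<s<1,\quad 0\le t\le1.$$
This is (1). It also shows that $S$ is positive, since $S(0)$ is. It remains to prove (5) when $r<\infty$ and $S$ is finite.

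Let $\mathcal D(f)=\inf_c\|f-c\|_{L^p(\mu_s)}$ in the Poincaré case. In the logarithmic Sobolev case, let $p=2$ and $\mathcal D(f)=\operatorname{Ent}_{\mu_s}(f^2)^{1/2}$. The functional $\mathcal D$ is lower semicontinuous on $L^p(\mu_s)$, so the inequality satisfied by $\mu_t$ extends to $\Gamma_t$. By Lemma 2.2,
$$\mathcal D(f)\le S(t)\,\|J_t^{-1}\nabla f\|_{L^p(\mu_s)}.\tag{6}$$

The matrix $\Theta=s(I+(1-s)B)$ does not depend on $t$. It satisfies $0\le\Theta\le I$ and $J_t=\frac{1-t}{1-s}(I-\Theta)+\frac ts\Theta$. Write $u_0=\frac{1-s}{1-t}$ and $u_1=\frac st$. Convexity of $x\mapsto x^{-2}$ gives
$$J_t^{-2}\le u_0^2(I-\Theta)+u_1^2\,\Theta.$$
Normalize $\|\nabla f\|_{L^p(\mu_s)}=1$, and put $\vartheta=\langle\Theta\nabla f,\nabla f\rangle/|\nabla f|^2$ where $\nabla f\ne0$. Since $r\ge2$,
$$|J_t^{-1}\nabla f|\le\big((1-\vartheta)u_0^r+\vartheta u_1^r\big)^{1/r}|\nabla f|.$$
Since $r\ge p$, Jensen's inequality for the probability measure $|\nabla f|^p\mu_s$ turns (6) into
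$$\mathcal D(f)^r\le S(t)^r\big((1-\theta)u_0^r+\theta u_1^r\big),\qquad \theta=\int\vartheta\,|\nabla f|^pd\mu_s\in[0,1].$$
The number $\theta$ does not depend on $t$. Take a sequence of functions $f$ along which $\mathcal D(f)\to S(s)$ and $\theta$ converges. The limiting inequality is (5). ∎

**Corollary 2.3.** *If $r<\infty$ and $S\in\mathcal S_r$ is finite, then (3) holds at every interior point of twice differentiability, and*
$$S''\ge-\frac{r+1}{4t^2(1-t)^2}\,S$$
*in the sense of distributions on $(0,1)$.*

*Proof.* Let $G=(\alpha(1-t)^{-r}+\beta t^{-r})^{-1/r}$ and $\theta=\beta t^{-r}G^r\in[0,1]$. Differentiation gives
$$G-tG'=\frac{(1-\theta)G}{1-t},\qquad G+(1-t)G'=\frac{\theta G}{t},\qquad G''=-\frac{(r+1)\theta(1-\theta)}{t^2(1-t)^2}\,G.$$
So $G$ achieves equality in (3). By (5), such a function touches $S$ from below at each interior point, which proves (3). If $W''=(r+1)S/(4t^2(1-t)^2)$, then $G+W$ is convex for each of these minorants, and so is their supremum $S+W$. ∎

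## 3 Prescribing the Poincaré and logarithmic Sobolev constants

We call a geodesic *regular* if all the $\mu_t$ have smooth positive densities and the optimal map has the form $(T_1(x_1),\dots,T_n(x_n))$, with each $T_i$ a smooth increasing diffeomorphism of $\mathbb R$.

**Theorem 3.1** (Realization for Poincaré type inequalities). *Let $n\ge2$. Let $\mathsf S$ be $\mathsf C_p^{1/p}$, with $1\le p<\infty$, or $\mathsf C_{LS}^{1/2}$, and let $r$ be its exponent. For every $S\in\mathcal S_r$, there is a regular geodesic of $\mathcal P_2(\mathbb R^n)$ such that $\mathsf S(\mu_t)=S(t)$ for all $t\in[0,1]$.*

We first describe a construction that will also serve in Section 4. We then treat the two cases in turn.

### 3.1 The common construction

For $a,b>0$, put $M_r(a,b)=(a^{-r}+b^{-r})^{-1/r}$ and $M_\infty(a,b)=\min(a,b)$. We extend $M_r$ continuously by $0$ when $ab=0$.

**Lemma 3.2** (Elementary profiles). *Let $2\le r\le\infty$ and $S\in\mathcal S_r$. Then $\inf S>0$. Moreover, there are positive affine functions $a_k,b_k$ on $[0,1]$ and numbers $\varepsilon_k\in(0,1)$ tending to $0$ such that $G_k=M_r(a_k,b_k)$ satisfies*
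$$(1+\varepsilon_k)G_k\le S,\qquad\limsup_kG_k=S\qquad\text{on }[0,1].$$

*Proof.* By (1), $S(t)\ge\max((1-t)S(0),tS(1))$ on $(0,1)$, so $\inf S>0$.

Fix $s\in[0,1]$ and $c<S(s)$. There are non-negative affine functions $a,b$ with $M_r(a,b)\le S$ and $M_r(a,b)(s)>c$. Indeed, for $s=0$ or $s=1$, take $a=b$ to be a multiple of $1-t$ or of $t$, respectively. For $0<s<1$, take $a$ to be a multiple of $1-t$ and $b$ a multiple of $t$. Suitable multiples are given by (1) if $r=\infty$, and by (5), with $\alpha,\beta$ slightly increased, if $r<\infty$.

Multiply $a$ and $b$ by a factor slightly less than $1$. As $\inf S>0$, a small perturbation then makes them positive with rational coefficients, while keeping $M_r(a,b)(s)>c$ and $\sup M_r(a,b)/S<1$. List all positive rational pairs with the latter property, each infinitely often, and choose each $\varepsilon_k$ small enough. ∎

After a dilation, we may assume $S\ge1$. Let $N_k$ be the maximum of $a_k$ and $b_k$ on $[0,1]$. We work in the plane, with $z=(x,y)$ and $h(z)=x+y$. For each $k\ge1$ we shall choose:

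* a compact interval $I_k\subset(-\infty,0)$, lying at least $3$ to the left of the previous one, and the square $Q_k=I_k\times I_k$;
* a probability measure $\tau_k$ with smooth density supported in $Q_k$, and a half-plane $\Omega_k=\{h\ge h_k\}$ whose boundary meets $Q_k$;
* a weight $m_k>0$, always subject to $m_k\max_{Q_k}(1+|z|^2)\le2^{-k-1}$;
* numbers $\lambda_k\in(0,1/N_k]$ and $A_k>0$.

Note that the levels $h_k$ are negative and decrease to $-\infty$. Fix a smooth convex function $\chi\ge0$ that vanishes exactly on $(-\infty,0]$, and a Gaussian measure $\gamma=N(0,\kappa^{-1}I)$. Define the probability measures
$$\tau_0=\frac1Z\exp\Big(-\sum_{k\ge1}A_k\,\chi(h_k-h)\Big)\gamma,\qquad\sigma=\sum_{k\ge0}m_k\tau_k,\qquad\text{where } m_0=1-\sum_{k\ge1}m_k\ge\frac12.$$
Here $1/2\le Z\le1$, and $\tau_0$ is $\kappa$-strongly log-concave. The measure $\sigma$ has a smooth positive density and a finite second moment.

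The choices can be made inductively, thanks to two observations. First, the terms of index $j\ge k$ in the exponent vanish on $\Omega_k$. Hence
$$\tau_k\le D_k\tau_0\quad\text{on }\Omega_k,\tag{7}$$
with a constant $D_k$ determined by $\tau_k$ and the previous steps. Second, whatever the later choices,
$$\tau_0(\Omega_k^c)\le2\int_{\Omega_k^c}e^{-A_k\chi(h_k-h)}d\gamma\longrightarrow0\qquad\text{as }A_k\to\infty.\tag{8}$$
At step $k$ we therefore choose $\tau_k$ first, then $m_k$ small, then $\lambda_k$, and finally $A_k$ large.

For $i=0,1$, let $F_i$ be a product of two smooth increasing diffeomorphisms of $\mathbb R$, with derivatives in $(0,1]$ that equal $\lambda_ka_k(i)$ and $\lambda_kb_k(i)$, respectively, on $I_k$. The gaps between the intervals leave room to make these maps onto. Set
$$F_t=(1-t)F_0+tF_1,\qquad\mu_t=(F_t)_\#\sigma.$$
Since $F_1\circ F_0^{-1}$ is the gradient of a convex function, $(\mu_t)$ is a regular geodesic. Each $F_t$ is $1$-Lipschitz, and $DF_t=\lambda_k\operatorname{diag}(a_k(t),b_k(t))$ on $Q_k$. If $f=g\circ F_t$, then
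$$|\nabla g|\circ F_t=|\nabla f|_t:=|(DF_t)^{-1}\nabla f|\ge|\nabla f|.$$

### 3.2 Proof of Theorem 3.1 for the $L^p$ Poincaré constant

**Lemma 3.3** (Poincaré block). *Let $1\le p<\infty$, $r=\max(p,2)$ and $\varepsilon,N>0$, and let $\mathcal C\subset(0,\infty)^2$ be compact. There exist a probability measure $\tau$ with density in $C_c^\infty(\mathbb R^2)$, a half-plane $\Omega=\{h\ge h_*\}$, a constant $K$, and a function $\varphi\in C_c^\infty(\Omega^c)$ with $\int|\varphi|^pd\tau=1$, such that the following holds. For $(a,b)\in\mathcal C$, put*
$$E_\tau(f)=M_r(a,b)^p\int\Big|\Big(\frac{\partial_xf}a,\frac{\partial_yf}b\Big)\Big|^pd\tau.$$
*Then, for all $f\in C^1(\mathbb R^2)$,*
$$\int|f|^pd\tau\le N^pE_\tau(f)+K\int_\Omega|f|^pd\tau,\qquad N^pE_\tau(\varphi)\le1+\varepsilon.$$
*If $p=2$, one can also ensure $\mathsf C_{LS}(\tau)<\infty$.*

*Proof.* By dilation, it is enough to obtain some value of $N$. Let $0<\eta<1/4$, $U=[0,1+2\eta]$ and $U'=[1+\eta,1+2\eta]$. For $u\in C^1$ we have $\max_U|u|\le\min_{U'}|u|+\int_U|u'|$. Hölder's inequality then gives
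$$\max_U|u|^p\le(1+2\eta)^p\int_U|u'|^p+K_\eta\int_{U'}|u|^p.\tag{9}$$
The same bound holds with $U$ replaced by any subinterval containing $U'$. Let $\psi$ be smooth, equal to $1$ on $(-\infty,\eta]$ and to $0$ on $[1-\eta,\infty)$, with $|\psi'|\le(1-3\eta)^{-1}$.

We first build a finite measure $\tau'$, a function $\varphi$ and a number $w>0$ such that
$$\int|f|^pd\tau'\le\frac{(1+2\eta)^{p+1}}{w}E_{\tau'}(f)+K\int_{h\ge1+\eta}|f|^pd\tau',\qquad E_{\tau'}(\varphi)\le\frac{w(1+\eta)}{(1-3\eta)^p}\int|\varphi|^pd\tau'.\tag{10}$$

*Case $p\ge2$.* The numbers $\theta_1=(M_p/a)^p$ and $\theta_2=(M_p/b)^p$ have sum $1$. Choose $w$ so that $2w\le\eta\theta_i$ on $\mathcal C$. Let $\tau'$ be $\delta_0$ plus $w$ times the length measure on $(U\times\{0\})\cup(\{0\}\times U)$. If $u_1,u_2$ are the restrictions of $f$ to these two segments, then
$$\int|f|^pd\tau'\le(1+\eta)\sum_i\theta_i\max_U|u_i|^p,\qquad E_{\tau'}(f)\ge w\sum_i\theta_i\int_U|u_i'|^p.$$
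With (9), this gives the first half of (10). The function $\varphi=\psi(|z|)$ satisfies the second half.

*Case $p<2$.* Take $w=\eta$ and $R=1/\eta$. Let $\tau'$ be the measure $dx$ on the segment $\{h=0,\ |x|\le R\}$, plus $w$ times Lebesgue measure on the trapezoid $\{h\in U,\ x\ge-R,\ y\ge-R\}$. The vector $e=(M_2^2/a^2,M_2^2/b^2)$ has positive entries with sum $1$, and
$$|\partial_ef|\le M_2\,|(\partial_xf/a,\partial_yf/b)|.$$
Disintegrate $\tau'$ along the lines $h\mapsto(\xi,-\xi)+he$; these coordinates have Jacobian $1$. A line meeting the trapezoid carries $w\,dh$ on an interval $[h',1+2\eta]\subset U$, and possibly a unit atom at $h=0$. Its mass is at most $1+2\eta$.

If $h'\ge1+\eta$, this line is covered by the term containing $K$, provided $K\ge1$. Otherwise we apply (9). This proves the first half of (10). For the second half take $\varphi=\psi(h)$, for which $\int|\varphi|^pd\tau'\ge2R$ and $E_{\tau'}(\varphi)\le w(2R+1)(1-3\eta)^{-p}$.

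*Smoothing.* In both cases, $\operatorname{spt}\varphi\cap\operatorname{spt}\tau'$ is a compact subset of $\{h<1\}$. Multiplying by a cutoff equal to $1$ near this set, we may assume $\varphi\in C_c^\infty(\{h<1\})$ without affecting (10). Let $\tau$ be the normalized convolution of $\tau'$ with the kernel $\exp(-1/(1-|z|^2/\delta^2))\mathbf 1_{|z|<\delta}$, where $\delta\le\eta/2$.

Applying the first half of (10) to translates of $f$ and averaging gives the same bound for $\tau$, with $\Omega=\{h\ge1\}$. The second half persists up to a factor that tends to $1$ as $\delta\to0$, uniformly on $\mathcal C$. Take $N^p=(1+2\eta)^{p+1}/w$, with $\eta$ and then $\delta$ small, and normalize $\varphi$.

Finally, let $p=2$. The normalized measure $\tau'$ is a Lipschitz image of the uniform measure on an interval: run along one segment, pause at the origin, then run along the other. The kernel is strongly log-concave. Tensorization and contraction give $\mathsf C_{LS}(\tau)<\infty$. ∎

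Choose $\kappa$ so that $c_p\kappa^{-p/2}\le1/2$. At step $k$, apply Lemma 3.3 with $\varepsilon_k$, $N_k$ and $\mathcal C=\{(a_k(t),b_k(t)):0\le t\le1\}$. Translate the resulting objects so that the supports of $\tau_k$ and $\varphi_k$ lie in an admissible square $Q_k$ meeting $\partial\Omega_k$. Take $\lambda_k=1/N_k$. By (7), for all $t$,
$$\int|f|^pd\tau_k\le G_k(t)^p\int|\nabla f|_t^p\,d\tau_k+K_kD_k\int|f|^pd\tau_0.\tag{11}$$
Choose $m_k$ with $m_kK_kD_k\le2^{-k-1}$. The function $\varphi_k$ is supported in $Q_k\setminus\Omega_k$. By (8), we can therefore take $A_k$ so large that, for all $t$,
$$\sigma(\operatorname{spt}\varphi_k)\le2m_k,\qquad\int|\varphi_k|^pd\sigma\ge m_k,\qquad G_k(t)^p\int|\nabla\varphi_k|_t^p\,d\sigma\le(1+2\varepsilon_k)m_k.\tag{12}$$

*Upper bound.* Let $f$ be a test function, and choose $c$ with $\int|f-c|^pd\tau_0\le\frac12\int|\nabla f|^pd\tau_0$. Sum (11), applied to $f-c$, with the weights $m_k$. Since $\sum_{k\ge1}m_kK_kD_k\le m_0$ and $S\ge1$,
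$$\int|f-c|^pd\sigma\le2m_0\int|f-c|^pd\tau_0+S(t)^p\sum_{k\ge1}m_k\int|\nabla f|_t^p\,d\tau_k\le S(t)^p\int|\nabla f|_t^p\,d\sigma.$$
Hence $\mathsf C_p(\mu_t)\le S(t)^p$.

*Lower bound.* If $\varphi$ vanishes outside a set $V$, then $\|\varphi-c\|_p\ge|c|\,\sigma(V^c)^{1/p}$ for every $c$. It follows that
$$\|\varphi\|_p\le\big(1+(\sigma(V)/\sigma(V^c))^{1/p}\big)\|\varphi-c\|_p.$$
Testing with $\varphi_k\circ F_t^{-1}$ and using (12), we get $\mathsf C_p(\mu_t)^{1/p}\ge\limsup_kG_k(t)=S(t)$.

For $n>2$, take the product of every measure with $N(0,\kappa^{-1}I_{n-2})$, and let $F_t$ fix the new coordinates. Inequality (11) can be integrated over these coordinates, so the proof of the upper bound is unchanged. The lower bound follows by projection onto $\mathbb R^2$. ∎

### 3.3 Proof of Theorem 3.1 for the logarithmic Sobolev constant

Take $\kappa=16$ and the same blocks, with $p=2$. This time we set
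$$\Lambda_k=13+(1+\varepsilon_k)\Big(2+\log\frac1{m_k}\Big),\qquad\lambda_k=\frac1{N_k\sqrt{\Lambda_k}},$$
with $m_k$ so small that
$$m_k\Lambda_k\big(1+\varepsilon_k^{-1}+K_kD_k\big)\le2^{-k-1},\qquad\mathsf C_{LS}(\tau_k)\le\varepsilon_k\Lambda_k/2.$$
For $A_k$ large, (11) and (12) hold with $G_k^2/\Lambda_k$ in place of $G_k^2$. Moreover, $|\nabla f|_t^2\ge\Lambda_k|\nabla f|^2$ on $Q_k$.

*Lower bound.* Jensen's inequality and (12) give $\operatorname{Ent}_\sigma(\varphi_k^2)\ge m_k\log\frac1{2m_k}$. Since $\Lambda_k^{-1}\log\frac1{2m_k}\to1$, we obtain $\mathsf C_{LS}(\mu_t)\ge\limsup_kG_k(t)^2=S(t)^2$.

*Upper bound.* The function $\Psi(s)=s^2\log s^2-s^2+1$ satisfies $\Psi(1)=\Psi'(1)=0$ and $\Psi''(s)=4+4\log s$. Therefore
$$\Psi(s)\le(2+\log_+s^2)(s-1)^2,\qquad s\ge0.\tag{13}$$
Let $f$ be a test function with $\int f^2d\sigma=1$. Put $s_k=\|f\|_{L^2(\tau_k)}$, so that $s_k^2\le1/m_k$. The entropy of a mixture decomposes as
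$$\operatorname{Ent}_\sigma(f^2)=\sum_{k\ge0}m_k\operatorname{Ent}_{\tau_k}(f^2)+\sum_{k\ge0}m_k\Psi(s_k).\tag{14}$$
Put $c=\int f\,d\tau_0$, $d_k=\|f-c\|_{L^2(\tau_k)}$ and $d^2=\sum_{k\ge0} m_kd_k^2$. Comparing both $s_k$ and $1$ with $|c|$ gives $|s_k-1|\le d_k+d$.

By (13), the term $k=0$ of the last sum in (14) is at most $3m_0(d_0+d)^2\le12d^2$. For $k\ge1$ we use $(d_k+d)^2\le(1+\varepsilon_k)d_k^2+(1+\varepsilon_k^{-1})d^2$. The choice of $m_k$ then yields
$$\sum_{k\ge0}m_k\Psi(s_k)\le13d^2+\sum_{k\ge1}m_k(\Lambda_k-13)d_k^2=13m_0d_0^2+\sum_{k\ge1}m_k\Lambda_kd_k^2.$$
Write $\mathcal E_k=\int|\nabla f|_t^2\,d\tau_k$. Applying the modified (11) to $f-c$, we obtain
$$\operatorname{Ent}_\sigma(f^2)\le m_0\big(\operatorname{Ent}_{\tau_0}(f^2)+14d_0^2\big)+\sum_{k\ge1}m_k\Big(\frac{\varepsilon_k}2+G_k(t)^2\Big)\mathcal E_k.$$
The first bracket is at most $(16/\kappa)\mathcal E_0=\mathcal E_0$. The second is at most $S(t)^2$, because $G_k^2\le(1-\varepsilon_k/2)S^2$ and $S\ge1$. Thus $\mathsf C_{LS}(\mu_t)\le S(t)^2$. For $n>2$, take the product with $N(0,\kappa^{-1}I_{n-2})$. ∎

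## 4 Prescribing the Talagrand constant

**Theorem 4.1** (Realization for Talagrand's inequality). *Let $n\ge2$. For every $S\in\mathcal S_\infty$, there is a regular geodesic of $\mathcal P_2(\mathbb R^n)$ such that $\mathsf T_2(\mu_t)^{1/2}=S(t)$ for all $t\in[0,1]$.*

We need a block whose profile is $\min(a_k,b_k)$, so that mass can leave it along whichever axis is cheaper. The inverted Gaussian density $e^{x^2+y^2}$ has this property. The one-dimensional estimate behind it is a variant of Talagrand's computation for the Gaussian measure [14].

**Lemma 4.2** (Inverted Gaussian). *For $d\ge3$ and $w>0$, the probability measure proportional to $e^{x^2}\mathbf 1_{[3,d]}\,dx+w\,\delta_d$ satisfies $\mathsf T_2\le1$.*

*Proof.* This measure is the image under $x\mapsto\min(x,d)$ of $\rho\propto e^{x^2}\mathbf 1_{[3,d']}\,dx$, for a suitable $d'>d$. It is thus enough to treat $\rho$. To obtain (4) for continuous $g$, we only need the transport inequality for $\nu\propto e^g\rho$. So we may assume that the monotone map $T$ from $\rho$ to $\nu$ is a $C^1$ diffeomorphism of $[3,d']$.

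Put $\delta(x)=x-T(x)$. Then
$$\mathrm H(\nu\mid\rho)=\int\big(2x\delta-\delta^2-\log T'\big)\,d\rho.$$
The inequality $\log y\le y-1$, applied to $y=e^{-\delta}T'$, gives
$$-\log T'\ge1-\delta-e^{-\delta}+(1-e^{-\delta})'.$$
As $\delta$ vanishes at both ends of the interval, an integration by parts yields
$$\mathrm H(\nu\mid\rho)\ge\int\big((2x-1)(\delta-1+e^{-\delta})-\delta^2\big)\,d\rho.$$
Now $\delta-1+e^{-\delta}\ge\delta^2/(2+\delta_+)$; for $\delta\ge0$ this is the inequality $e^{-\delta}\ge(2-\delta)/(2+\delta)$. Also $x\ge3+\delta_+$, so that $2x-1\ge2(2+\delta_+)$. Hence $\mathrm H(\nu\mid\rho)\ge\int\delta^2d\rho=W_2^2(\rho,\nu)$. ∎

**Lemma 4.3** (Talagrand block). *Let $R\ge10$, $0<\varepsilon<1$, $B>0$ and $\Omega=\{h\ge2R-2\}$. There exist a probability measure $\tau$, with smooth density supported in $[0,2R]^2$, and a constant $K$ with the following properties.*

*(a) Let $f,g$ be continuous on $[0,2R]^2$, with $g\le B$ and $f\ge-B$. Assume that $(1+\varepsilon)(g(z)-f(z'))\le|z-z'|^2$ whenever $z-z'$ is horizontal, or else whenever it is vertical. Then*
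$$\int(e^g-1-f)\,d\tau\le K\int_\Omega(e^g-1)^2d\tau.$$

*(b) One has $0<\tau(|z|\le R)\le\pi(R+1)^2e^{(R+1)^2}\,\tau(|z|\le7)$.*

*Proof.* Let $\tau'$ be the measure $e^{|z|^2}dz$ on the triangle $\{x\ge3,\ y\ge3,\ h\le2R\}$, plus $w$ times the length measure on its hypotenuse. Let $\tau$ be the normalized convolution of $\tau'$ with a smooth probability density supported in the unit disc.

The disc of radius $R+1$ misses the hypotenuse, and $\tau'([3,4]^2)\ge1$. This gives (b), whatever the value of $w$.

For (a), by symmetry we treat the horizontal case. Let $\rho$ be the conditional law of $\tau'$ on a horizontal line, and let $z_*$ be the point of this line on the hypotenuse. By Lemma 4.2, $\mathsf T_2(\rho)\le1$. Put $\lambda=1+\varepsilon$, and choose $\beta\in(0,1]$ such that
$$(1+u)^\lambda\ge1+\lambda(u+\beta u^2)\qquad\text{for }-1\le u\le e^B.$$
Take $w$ so large that, on every line, $\rho(\{z_*\}^c)\le\omega:=\beta/(4(1+e^B)^2)$.

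With $u=e^g-1$, we claim that
$$\int(u-f)\,d\rho\le K'u(z_*)^2,\tag{15}$$
where $K'$ depends only on $B$. If $|u(z_*)|\ge1/8$, this is clear, since the left side is at most $e^B+B$. Otherwise $q=\int(u+\beta u^2)\,d\rho$ is at least $-1/8-\omega\ge-1/4$, and (4) gives
$$\int f\,d\rho\ge\frac1\lambda\log\int e^{\lambda g}d\rho\ge\frac1\lambda\log(1+\lambda q)\ge q-2q^2.$$
Since $|q|\le(1+e^B)\big(|u(z_*)|+\sqrt\omega\,\|u\|_{L^2(\rho)}\big)$, we conclude that
$$\int(u-f)\,d\rho\le2q^2-\beta\|u\|^2_{L^2(\rho)}\le4(1+e^B)^2u(z_*)^2.$$
This proves (15). Integrating over the lines gives $\int(u-f)\,d\tau'\le2K'\int_{h=2R}u^2d\tau'$. Applying this to translates of $(f,g)$ and averaging gives (a). ∎

*Proof of Theorem 4.1.* We use the construction of Section 3.1 with $r=\infty$, $\kappa=16$ and $\lambda_k=1/N_k$. As in Section 3.3, tensorization reduces the proof to $n=2$.

Let $R_k=k+9$. Choose $Q_k$ of side $4R_kN_k$, and let $\iota_k(z)=N_kz+z_k$ map $[-2R_k,2R_k]^2$ onto $Q_k$. On that square, $F_t\circ\iota_k$ is affine with linear part $\operatorname{diag}(a_k(t),b_k(t))$.

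Apply Lemma 4.3 with $R_k$, $\varepsilon_k$ and $B_k=3+2\max_{Q_k}|z|^2$. Let $\tau_k$, $\Omega_k$, $V_k$ and $V_k'$ be the images under $\iota_k$ of $\tau$, $\Omega$, $\{|z|\le7\}$ and $\{|z|\le R_k\}$. Note that $V_k'\subset Q_k\setminus\Omega_k$. Choose $m_k$, and then $A_k$, so that
$$m_k\big(e^{B_k}+2K_kD_k+(R_k+2)^2\big)\le2^{-k-1},\qquad\sigma(V_k')\le2m_k\tau_k(V_k').$$
Since $\tau_0\le2\gamma$, we have $\int|z|^2d\sigma\le1$ and $\int e^{4|z|^2}d\tau_0\le4$.

*Upper bound.* Fix $t$ with $S(t)<\infty$. Let $f,g$ be bounded continuous functions with
$$g(z)-f(z')\le|F_t(z)-F_t(z')|^2/S(t)^2.$$
The right side is at most $|z-z'|^2$. Suppose, for a contradiction, that $\log\int e^gd\sigma>\int f\,d\sigma$. We are free to add the same constant to $f$ and $g$.

First arrange that $\int e^gd\sigma=1$. Then $\int f\,d\sigma<0$, and integrating in $z'$ gives $g(z)\le2|z|^2+2$. The blocks therefore contribute at most $1/2$ to $\int e^gd\sigma$. It follows that $\int e^gd\tau_0\ge1/2$, and so $\int e^{2g}d\tau_0\ge1/4$.

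Next add a constant, which is at most $\log2$, so that $\int e^{2g}d\tau_0=1$. Now $g\le B_k$ on $Q_k$. We also have $f\ge-B_k$ on $Q_k$, because
$$1=\int e^{2g}d\tau_0\le e^{2f(z')+4|z'|^2}\int e^{4|z|^2}d\tau_0(z).$$
Since $\mathsf T_2(\tau_0)\le1/2$, applying (4) to $(2f,2g)$ gives $\int f\,d\tau_0\ge0$. Therefore
$$\int(e^g-1-f)\,d\tau_0\le\int(e^g-1)\,d\tau_0=-\frac12\int(e^g-1)^2d\tau_0.$$
As $(1+\varepsilon_k)\min(a_k(t),b_k(t))\le S(t)$, Lemma 4.3(a) applies to $(f\circ\iota_k,g\circ\iota_k)$. Together with (7), this gives
$$\int(e^g-1-f)\,d\sigma\le\Big(-\frac{m_0}2+\sum_{k\ge1}m_kK_kD_k\Big)\int(e^g-1)^2d\tau_0\le0.$$
Hence $\log\int e^gd\sigma\le\int(e^g-1)\,d\sigma\le\int f\,d\sigma$, a contradiction. By (4), $\mathsf T_2(\mu_t)\le S(t)^2$.

*Lower bound.* Fix $t$ and $k$, and write $R=R_k$ and $\zeta=(R+2)^2$. The distance from $F_t(V_k)$ to the complement of $F_t(V_k')$ is at least $(R-7)G_k(t)$. Suppose that $\mathsf T_2(\mu_t)\le(R-7)^2G_k(t)^2/\zeta$. Then (4) applies to $g=\zeta\mathbf 1_{F_t(V_k)}$ and $f=\zeta\mathbf 1_{F_t(V_k')}$. Since $\zeta\sigma(V_k')\le1$,
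$$(e^\zeta-1)\,\sigma(V_k)\le e^{\zeta\sigma(V_k')}-1\le2\zeta\,\sigma(V_k').$$
By Lemma 4.3(b), this implies $e^{(R+2)^2}-1\le4\pi(R+2)^4e^{(R+1)^2}$, which is false for $R\ge10$. Consequently
$$\mathsf T_2(\mu_t)^{1/2}\ge\limsup_k\frac{R_k-7}{R_k+2}\,G_k(t)=S(t).\qquad∎$$

## 5 Profiles on the line and a counterexample

**Theorem 5.1** (Profiles on the line). *Let $\mathsf S$ be $\mathsf C_p^{1/p}$, with $1\le p<\infty$, or $\mathsf T_2^{1/2}$. The profiles of $\mathsf S$ along geodesics of $\mathcal P_2(\mathbb R)$ with non-Dirac endpoints are exactly the convex elements of $\mathcal S_\infty$.*

*Proof.* These profiles are convex by [9, Theorem 4.1 and Corollary 3.3], and they satisfy (1) by Theorem 2.1.

Conversely, a convex $S\in\mathcal S_\infty$ is the supremum of its non-negative affine minorants. At the endpoints, use multiples of $1-t$ and of $t$. If $S$ is finite, (1) shows that a supporting line at $s\in(0,1)$ has slope in $[-S(s)/(1-s),S(s)/s]$, so this line is non-negative on $[0,1]$. If $S$ is infinite on $(0,1)$, convexity makes it infinite at an endpoint, say at $1$, and every positive multiple of $t$ is a minorant.

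The proof of Lemma 3.2 therefore gives its conclusion with positive affine functions $G_k=a_k$. Now drop the variable $y$ from the construction, so that $h(x)=x$ and $Q_k=I_k$. In Lemma 3.3 take $\tau'=\delta_0+\eta\mathbf 1_U\,dx$ and $\varphi=\psi$; then (10), with $w=\eta$, follows from (9) for every $p$. In Lemma 4.3 take $\tau'=e^{x^2}\mathbf 1_{[3,2R]}\,dx+w\,\delta_{2R}$, which is a single line of that proof. The upper and lower bounds of Sections 3.2 and 4 apply unchanged. ∎

**Proposition 5.2** (Failure of convexity for the logarithmic Sobolev constant). *There is a geodesic of compactly supported measures on $\mathbb R$ along which $\mathsf C_{LS}$ is finite and not convex. In particular, $\mathsf C_{LS}^{1/2}$ is not convex along it.*

*Proof.* We use the two-point inequality $\operatorname{Ent}(f^2)\le c_w(f_1-f_2)^2$ for the weights $(w,1-w)$, where $c_{1/2}=1/2$ and $c_w=O(w\log(1/w))$ as $w\to0$ [6].

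Let $m$ give masses $\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon$ to the points $1,2,3$, and put $L=\log(1/\varepsilon)$. For $\ell>0$, let $c(\ell)$ be the supremum, over non-constant $f\ge0$, of $\operatorname{Ent}_m(f^2)/\mathcal E_\ell(f)$, where
$$\mathcal E_\ell(f)=\frac L{\ell^2}(f_2-f_1)^2+\varepsilon L(f_3-f_2)^2.$$
We claim that, for fixed $\ell$ and $\varepsilon\to0$,
$$c(\ell)=1+\varepsilon\Big(2-\frac4{4+\ell^2}\Big)+o(\varepsilon).\tag{16}$$
For $f=(\varepsilon x_1,\varepsilon x_2,1)$, a direct expansion gives, uniformly for bounded $x_1,x_2\ge0$,
$$\frac{\operatorname{Ent}_m(f^2)}{\mathcal E_\ell(f)}=1+\varepsilon\Big(2x_2-\frac{x_1^2+x_2^2}2-\frac{(x_1-x_2)^2}{\ell^2}\Big)+o(\varepsilon).$$
The maximum of the bracket is $2-4/(4+\ell^2)$. It thus suffices to show that a quotient of at least $1$ forces $f_1,f_2=O(\varepsilon)f_3$.

Put $a^2=(f_1^2+f_2^2)/2$, and let $\mathcal H$ be the entropy of $(a^2,f_3^2)$ for the weights $(1-\varepsilon,\varepsilon)$. By the mixture formula (14), $\operatorname{Ent}_m(f^2)\le\mathcal H+(f_1-f_2)^2/2$. If the quotient is at least $1$ and $L\ge\ell^2$, then, using $|a-f_2|\le|f_1-f_2|$,
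$$\mathcal H\ge\frac L{2\ell^2}(f_2-f_1)^2+\varepsilon L(f_3-f_2)^2\ge\frac{\varepsilon L\,(f_3-a)^2}{1+2\ell^2\varepsilon}.\tag{17}$$
In particular $\mathcal H>0$, so $a\ne f_3$. We may assume $a>0$. By (13),
$$\mathcal H\le\varepsilon a^2\Psi(f_3/a)\le\varepsilon\big(2+\log_+(f_3^2/a^2)\big)(f_3-a)^2.$$
Comparison with (17) gives $a^2=O(\varepsilon)f_3^2$.

Normalize $f_3=1$ and set $y=(1-\varepsilon)a^2/\varepsilon=O(1)$. Then
$$\mathcal H/\varepsilon=L+y\log y-(1+y)\log(1+y)-y\log(1-\varepsilon),$$
so (17) yields $y\log(1+1/y)=O\big(L(\sqrt{\varepsilon y}+\varepsilon)\big)$. Since $y=O(1)$, this first gives $y=O(\varepsilon L^2)$. Hence $\log(1+1/y)\ge L/2$, and the same bound now gives $y=O(\varepsilon)$. Thus $a=O(\varepsilon)$, which proves (16).

By (16), we can fix $\varepsilon$ such that $c(4)>\frac12(c(2)+c(6))$. Let $\nu_w=(1-w)m+w\,\mathrm{Unif}[1,3]$. Let $F_\ell$ vanish at $2$ and be affine on each side of $2$, with slope $\ell/\sqrt L$ on the left and $1/\sqrt{\varepsilon L}$ on the right. As $F_\ell$ is increasing in $x$ and affine in $\ell$, the measures $(F_{2+4t})_\#\nu_w$ form a geodesic.

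In the variable $x\in[1,3]$, the Dirichlet energy of $(F_\ell)_\#\nu_w$ is
$$\frac w2\int_1^3\Big(\frac{f'}{F_\ell'}\Big)^2dx\ge\frac w2\,\mathcal E_\ell(f).$$
Equality holds if $f$ is affine on $[1,2]$ and on $[2,3]$, and such functions are $H^1$ limits of admissible ones. By (14), the two-point inequality and the logarithmic Sobolev inequality on an interval,
$$(1-w)\operatorname{Ent}_m(f^2)\le\operatorname{Ent}_{\nu_w}(f^2)\le\operatorname{Ent}_m(f^2)+O\Big(w\log\frac1w\Big)\int_1^3f'^2\,dx.$$
So $\mathsf C_{LS}((F_\ell)_\#\nu_w)$ is finite, and $\frac w2\,\mathsf C_{LS}((F_\ell)_\#\nu_w)\to c(\ell)$ as $w\to0$. For small $w$, convexity therefore fails at $t=1/2$. ∎
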